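\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Value of Cross-Oracle Dependence in Offline Constrained RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much dependence between preference oracles can help in offline constrained reinforcement learning from human feedback. Latham and Moharrami (2026) fit each oracle separately, obtain a feasible $\varepsilon$-optimal policy from $O(\varepsilon^{-2})$ comparisons, and leave joint estimation as future work. We determine the most that joint estimation can save. With $K$ oracles, a learner that must stay feasible under every dependence structure can divide the sample size by order $K$. A learner that may trust a known copula can divide it by order $2^K$, down to a floor of $1/\varepsilon$. Large comparison designs add at most one logarithmic factor to these gains. Our lower bounds hold for every design and every copula, at half or more of the instances along a segment of reward parameters. We match them with dependence structures that work for all rewards at once. For two oracles, the best achievable rates are exactly $\varepsilon^{-2}$ without a trusted model and $\varepsilon^{-2}/\log(1/\varepsilon)$ with one.
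\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Comparisons needed for a feasible $\varepsilon$-optimal policy. Our entries refer to the most favorable dependence, with the underlying constrained problem held fixed.}
\label{tab:comparison}
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result} & \textbf{Oracles} & \textbf{Joint model} & \textbf{Design} & \textbf{Comparisons}\\
\midrule
\citet{latham2026} & any & none & any & $O(\varepsilon^{-2})$\\
\midrule
Proposition~\ref{prop:two} & $2$ & not trusted & any & $\Theta(\varepsilon^{-2})$\\
Corollary~\ref{cor:rates} & $K$ & not trusted & bounded & $\Theta(\varepsilon^{-2}/K)$ as $\varepsilon\to0$\\
Corollary~\ref{cor:rates} & $K$ & trusted & bounded & $\Theta(\varepsilon^{-2}/2^K+\varepsilon^{-1})$\\
Corollary~\ref{cor:rates} & $K$ & trusted & large & $\Theta\big(\varepsilon^{-2}/[2^K\log(1+2^{-K}/\varepsilon)]\big)$\\
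\bottomrule
\end{tabular}
\end{table}

\emph{Reinforcement Learning from Human Feedback} (RLHF) often collects several judgments about one pair of responses. The same annotator may say which response is more helpful and which is safer \citep{dai2024}. Each criterion has its own reward, but the errors in these judgments need not be independent. One label may therefore reveal something about the noise in another.

\citet{latham2026} analyze the resulting constrained problem. They maximize a KL-regularized target reward subject to lower bounds on other rewards, all learned from Bradley--Terry labels on a shared offline dataset. With $N$ comparisons, error in the target reward costs them $O(1/N)$, while the margin that certifies feasibility costs $O(N^{-1/2})$. Their guarantee holds under any dependence between labels, because each reward is fitted separately. They remark that using the dependence would call for a joint model or further structure, and they list joint estimation as future work.

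Independent labels offer nothing to exploit, so the question is what the most favorable dependence can give. No limit is evident in advance. Label covariances can be singular and the Fisher information can be infinite. Indeed, we exhibit a three-oracle instance with an active constraint where the whole gap is $O(1/N)$.

We show that such instances are exceptional, and we identify the limit elsewhere (Table~\ref{tab:comparison}). Our contributions are as follows. First, we prove lower bounds for arbitrary copulas, with no smoothness or nondegeneracy condition. Up to an explicit logarithm, $K$ oracles can multiply the effective sample size by at most $2^K$ if the copula is trusted, and by at most $K$ if feasibility must survive a wrong copula. Second, we attain the first bound, logarithm included, for every $K\ge2$. In particular, with a trusted model, $\log_2(1/\varepsilon)+O(1)$ oracles are necessary and sufficient for the fast rate $O(1/\varepsilon)$. Third, we attain the factor $K$ with a learner that is given no joint model and keeps the feasibility guarantee of \citet{latham2026}. All $K$ rewards gain this factor simultaneously.

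\section{Related Work}
Our results draw on three lines of work.

\textbf{Regularized and constrained RLHF:}
\citet{zhu2023} give confidence sets for linear Bradley--Terry rewards. Without constraints, KL regularization permits sample complexity of order $1/\varepsilon$, and lower bounds are known \citep{zhao2025,ji2026}. With constraints, \citet{wachi2024} and \citet{latham2026} obtain $N^{-1/2}$ guarantees. \citet{chen2026} propose a joint model for multivariate ordinal preferences and evaluate it empirically. None of these works bounds the benefit of dependence between oracles.

\textbf{Estimating marginals from dependent responses:}
Using correlation across regressions goes back to \citet{zellner1962} and to generalized estimating equations \citep{liang1986}, whose efficiency theory follows from \citet{chamberlain1987}. Algorithm~\ref{alg:robust} is a one-step estimator of this standard kind, with a finite-sample margin. Closest to our question, \citet{joe2005}, \citet{prokhorov2009}, and \citet{medovikov2024} compare separate estimation with estimation under a known or unknown copula. They derive efficiency bounds and evaluate the gain for given families. To our knowledge, the largest gain over all copulas, and its growth with the number of binary responses, has not been determined.

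\textbf{Techniques:}
Fisher information that grows exponentially in the number of observed bits also appears in distributed estimation \citep{barnes2020}. A logarithmic gain from probabilities that vanish linearly is classical \citep{woodroofe1972}. Our bound of order $K$ adapts the trace argument for Kolmogorov widths \citep{pinkus1985}. Our constructions use control variates and Latin hypercubes \citep{mckay1979}, and the singular-value estimate is in the spirit of the small-ball method \citep{koltchinskii2015}.

\section{Formulation}
We use the model of \citet{latham2026}. Prompts and responses range over finite sets. The prompt distribution $d_0$ and the full-support reference policy $\pi_0$ are known. There are $K\ge2$ oracles with rewards $r_1,\dots,r_K$, and for some $1\le m<K$ the problem is
\begin{equation}\label{eq:primal}
\max_\pi\ J(\pi):=\E_\pi r_1-\eta\,\E_{x\sim d_0}D_{\rm KL}(\pi(\cdot|x)\|\pi_0(\cdot|x))
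\quad\text{s.t.}\quad \E_\pi r_k\ge J_{k,\min},\ \ 2\le k\le m+1.
\end{equation}
Its solution is $\pi^*$. Any remaining oracles are auxiliary: they supply labels but impose no constraint. An instance has \emph{slack} $\rho>0$ if some policy $\tilde\pi$ satisfies every constraint with margin $\rho$. We then write $R=(J(\pi^*)-J(\tilde\pi))/\rho$.

The data are $N$ independent labeled comparisons. A comparison $\xi=(x,a,a')$ is drawn from a known design $\mu$, such as $d_0\times\pi_0\times\pi_0$, whose support has size $M$.

\begin{assumption}[Linear rewards and coverage]
We have $r_k=\ip{\theta_k}{\phi}$, with known features $\phi(x,a)\in\R^d$, $\|\phi\|\le1$, and $\|\theta_k\|\le B$, where $B\ge1$. With $\Delta_\xi=\phi(x,a)-\phi(x,a')$, the matrix $\Sigma=\E_\mu\Delta\Delta^\top$ satisfies $\Sigma\succeq sI$ for some $s>0$.
\end{assumption}

Let $\Theta$ be the set of such $\theta=(\theta_1,\dots,\theta_K)$. Oracle $k$ reports $y_k=1$ with probability $p_k(\xi)=\sigma(\ip{\theta_k}{\Delta_\xi})$, where $\sigma$ is the logistic function. Put $\alpha=\sigma(-2B)$ and $\gamma=\alpha(1-\alpha)$. Then $p_k\in[\alpha,1-\alpha]$, and $\sigma'\ge\gamma$ on $[-2B,2B]$. Positive constants $c,C$ depend only on $B$ unless stated otherwise.

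\begin{definition}[Joint model]
A joint model $Q=(Q_\xi)$ assigns to each comparison a copula, that is, a law on $[0,1]^K$ with uniform marginals. Under $(\theta,Q)$, the labels of $\xi$ are
\[
y_k=\ind\{U_k\le p_k(\xi)\},\qquad U\sim Q_\xi .
\]
\end{definition}

This is the random-utility model with logistic errors and an arbitrary joint error law. At a given $\theta$ it produces every label law with the correct marginals: draw the labels first, and then draw $U_k$ uniformly from $[0,p_k]$ or $(p_k,1]$ accordingly.

A learner receives $Q$ and the data. It may randomize, and it returns a policy $\widehat\pi$ or abstains.

\begin{definition}[Learners]
A learner is \emph{model-based} if, for every $\theta\in\Theta$, it returns an infeasible policy with probability at most $0.1$ under $(\theta,Q)$. It is \emph{robust} if the same holds when the data follow $(\theta,Q')$, for every joint model $Q'$. It is \emph{$\varepsilon$-accurate at $\theta$} if, under $(\theta,Q)$, with probability at least $0.9$ it returns a policy with $J(\pi^*)-J(\widehat\pi)\le\varepsilon$.
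\end{definition}

The conservative algorithm of \citet{latham2026} is robust.

\paragraph{Scope of assumptions.}
The error law may vary with the comparison, but not with $\theta$. Otherwise a known model could write the rewards directly into the correlations. Our upper bounds use constructed joint models, which show what dependence can do and are not claimed to describe real annotators. Sharpness refers to $\varepsilon$, $K$, and $M$. We do not optimize the dependence on $d$, $s$, $m$, or $B$.

\section{Analysis}
In this section we reduce policy learning to a testing problem, and then bound the information that the other labels contribute to the test.

\subsection{Reduction to Testing}
\begin{assumption}[Active constraint]\label{ass:active}
At $\theta^*\in\Theta$, constraint $2$ has optimal multiplier $\lambda>0$ and threshold $b:=J_{2,\min}\ne0$. Let $\theta(t)$ be $\theta^*$ with $\theta_2^*$ multiplied by $\kappa(t)=1-t\operatorname{sgn}(b)$. For some $t_0\in(0,1/2]$, the instance $\theta(t_0)$ lies in $\Theta$ and has positive slack.
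\end{assumption}

The last condition holds for small $t_0$ whenever $\theta^*$ has positive slack and $\|\theta_2^*\|<B$. Increasing $t$ tightens the constraint. Throughout, set
\[
h=\frac{3\varepsilon}{\lambda|b|},\qquad H^2(P,P')=\sum\big(\sqrt P-\sqrt{P'}\big)^2,
\]
and assume $h\le t_0/4$.

\begin{lemma}\label{lem:test}
Let $t\le t_0-h$, and let $\theta'\in\Theta$ have the same constraint rewards as $\theta(t+h)$. Let $P$ and $P'$ be the laws of one labeled comparison under $(\theta(t),Q)$ and $(\theta',Q')$. If a robust learner is $\varepsilon$-accurate at $\theta(t)$, then $NH^2(P,P')\ge0.64$. The same holds for a model-based learner when $Q'=Q$.
\end{lemma}

\subsection{Information in the Other Labels}
Fix a comparison $\xi$, and let $q_t$ be its label law under $(\theta(t),Q)$. Define
\[
X^{\rm mod}_\xi(t)=\frac{H^2(q_t,q_{t+h})}{h^2},\qquad
X^{\rm rob}_\xi(t)=\min_{q'}\frac{H^2(q_t,q')}{h^2},
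\]
where $q'$ ranges over laws on $\{0,1\}^K$ with the same one-dimensional marginals as $q_{t+h}$. Both functions are lower semicontinuous. Either can be of order $1/h$ at individual points, and the next lemma limits how often this happens.

\begin{lemma}\label{lem:budget}
Let $(X,D)$ be either $(X_\xi^{\rm mod},2^K)$ or $(X_\xi^{\rm rob},K)$. For every copula, $X\le B/h$ and
\[
\int_0^{t_0-h}\min\{X(t),T\}\,dt\le CD\log(1+T/D)\qquad\text{for all }T>0.
\]
\end{lemma}

The two values of $D$ count different things. A model-based learner can use the frequency of each of the $2^K$ label patterns. Against a robust learner, we may reweight the noise in any way that preserves the total mass and the other $K-1$ means, which imposes only $K$ linear conditions.

Define the \emph{gain}
\[
G_{D,M}(h)=D\log\Big(1+\min\Big\{M,\frac1{Dh}\Big\}\Big).
\]
The function $hG_{D,M}(h)$ is nondecreasing and at most $1$. For bounded $M$, the gain is of order $\min\{D,1/h\}$. We can now state the main result.

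\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:active}, fix any design and any joint model. There is a set $\mathcal T\subset[0,t_0]$ of measure at least $t_0/2$ such that every model-based learner that is $\varepsilon$-accurate at $\theta(t)$ for even one $t\in\mathcal T$ uses
\[
N\ge\frac{c}{h^2\,G_{2^K,M}(h)}
\]
comparisons. The same statement holds for robust learners with $G_{K,M}(h)$ in place of $G_{2^K,M}(h)$. The constant $c$ depends only on $B$ and $t_0$.
\end{theorem}

The proof varies only $t$, so it applies even if all other rewards are known. Section~\ref{sec:extension} shows that some values of $t$ must be excluded.

\section{Algorithm}
Both algorithms estimate the rewards to a radius $\tau$ and then apply the conservative step of \citet{latham2026}. Let $\textsc{Solve}(\widehat\theta,\tau)$ solve \eqref{eq:primal} with rewards $\ip{\widehat\theta_k}{\phi}$ and thresholds $J_{k,\min}+\tau$, abstaining if that problem is infeasible.

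\begin{lemma}\label{lem:plug}
If $\|\widehat\theta_k-\theta_k\|\le\tau$ for all $k\le m+1$, then any policy returned by $\textsc{Solve}(\widehat\theta,\tau)$ is feasible. If also $\rho\ge2\tau$, a policy is returned and its gap is at most $2(1+R)\tau$.
\end{lemma}

To turn moments into parameters, put $\Psi(\vartheta)=\E_\mu[\Delta\,\sigma(\ip\vartheta\Delta)]$ and
\[
\textsc{Fit}(v)=\arg\min_{\|\vartheta\|\le B}\ \E_\mu\log\big(1+e^{\ip\vartheta\Delta}\big)-\ip v\vartheta .
\]

\begin{lemma}\label{lem:fit}
Fix $\bar\theta_k$. Let $(\Delta_i,Z_i)_{i\le n}$ be i.i.d., with $\Delta_i$ drawn from the design, $\E[Z|\Delta]=\sigma(\ip{\theta_k}\Delta)-\sigma(\ip{\bar\theta_k}\Delta)$, and $\E[Z^2|\Delta]\le V$. Then $\widehat\theta_k=\textsc{Fit}(\Psi(\bar\theta_k)+\frac1n\sum_i\Delta_iZ_i)$ satisfies $\E\|\widehat\theta_k-\theta_k\|^2\le dV/(\gamma^2sn)$.
\end{lemma}

Our joint models let the dependence vary between prompts. The \emph{$L$-fold replication} of a problem replaces every prompt by $L$ equally likely copies with the same features and reference policy. It multiplies $M$ by $L$ and preserves $\Sigma$, the optimal value, $\lambda$, $\rho$, and $R$. In both constructions, the copula depends on the comparison only through the copy index.

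\subsection{With a Trusted Joint Model}
If the other labels reveal $\ind\{U_k\le g\}$ for a known $g$ near $p_k$, subtracting this indicator from $y_k$ removes almost all the noise. For large $K$, we let the other labels spell out binary digits of $U_k$ on a recognizable event. For small $K$, rotating $U_k$ modulo one suffices.

\begin{lemma}\label{lem:control}
For all $K\ge2$ and $L\ge1$, there is a joint model on the $(m+1)L$-fold replication with the following property. Let $\theta\in\Theta$ and $\zeta>0$. Suppose $\|\bar\theta_j\|\le B$ and $\|\bar\theta_j-\theta_j\|\le\zeta$ for all $j\le m+1$. For each $k\le m+1$, one can compute from $\bar\theta$, $\zeta$, and one labeled comparison a statistic $Z^{(k)}$ with
\[
\E[Z^{(k)}|\Delta]=\sigma(\ip{\theta_k}\Delta)-\sigma(\ip{\bar\theta_k}\Delta),\qquad
\E[(Z^{(k)})^2|\Delta]\le\frac{Cm}{G_{2^K,L}(\zeta)}.
\]
\end{lemma}

\begin{algorithm}[t]
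\caption{Successive halving with control variates}\label{alg:model}
\begin{algorithmic}[1]
\REQUIRE Radius $\tau\in(0,1)$; $N$ labeled comparisons
\STATE $\bar\theta\gets0$
\FOR{$j=\lceil\log_2(B/\tau)\rceil$ down to $1$}
\STATE On $n_j=\lfloor2^{-j/2}N/3\rfloor$ fresh samples, compute $Z_i^{(k)}$ from Lemma~\ref{lem:control} with $\zeta=2^j\tau$
\STATE $\bar\theta_k\gets\textsc{Fit}\big(\Psi(\bar\theta_k)+n_j^{-1}\sum_i\Delta_iZ_i^{(k)}\big)$ for all $k\le m+1$
\ENDFOR
\STATE \textbf{Return} $\textsc{Solve}(\bar\theta,\tau)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:model}
Under the joint model of Lemma~\ref{lem:control}, suppose
\[
N\ge\frac{Cm^2d}{s\,\tau^2\,G_{2^K,L}(\tau)} .
\]
Then Algorithm~\ref{alg:model} is model-based, and it is $2(1+R)\tau$-accurate at every $\theta\in\Theta$ with slack $\rho\ge2\tau$.
\end{theorem}

\subsection{Without a Joint Model}
A robust learner can still use linear combinations of labels with small variance, because it can verify that variance from the data. We arrange for such combinations to control all $K$ directions, whatever the rewards. Each copula describes a population with order $K$ annotator types, and each criterion ranks the types in its own random order.

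\begin{lemma}\label{lem:latin}
There is an integer $L_0$, depending only on $B$, such that for every $K$ there are copulas $Q^1,\dots,Q^{L_0}$ with
\[
\frac1{L_0}\sum_{\ell=1}^{L_0}\big(\Omega^\ell(p)+I/K\big)^{-1}\succeq cK\,I\qquad\text{for all }p\in[\alpha,1-\alpha]^K .
\]
Here $\Omega^\ell(p)$ is the covariance matrix of $(\ind\{U_k\le p_k\})_{k\le K}$ under $Q^\ell$.
\end{lemma}

View $\theta$ as a vector in $\R^{Kd}$. Let $\mathcal N$ be the union of $1/2$-nets of the unit spheres of its first $m+1$ blocks, with $|\mathcal N|\le(m+1)5^d$. Put $\iota=\log(160|\mathcal N|)$, $w=K^3/(\gamma^2s)$, and $n=\lfloor N/2\rfloor$.

\begin{algorithm}[t]
\caption{Joint estimation with an empirical margin}\label{alg:robust}
\begin{algorithmic}[1]
\REQUIRE Two batches of $n$ labeled comparisons
\STATE From batch one, set $\bar\theta_k\gets\textsc{Fit}\big(\Psi(0)+\frac1n\sum_i\Delta_i(y_{i,k}-\frac12)\big)$ for all $k\le K$
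\STATE From batch one, compute the empirical label covariance $\widehat\Omega_\xi$ at each $\xi$ (zero if unseen)
\STATE Let $\bar p_\xi\in\R^K$ and $P_\xi\in\R^{K\times Kd}$ be the mean label vector and its Jacobian at $\bar\theta$
\STATE $\Lambda_\xi\gets(\widehat\Omega_\xi+I/K)^{-1}$;\quad $F\gets\E_\mu P_\xi^\top\Lambda_\xi P_\xi$;\quad $W_\xi\gets F^{-1}P_\xi^\top\Lambda_\xi$
\STATE On batch two, set $Z_i\gets W_{\xi_i}(y_i-\bar p_{\xi_i})$ and $\widehat v\gets\max_{u\in\mathcal N}\frac1n\sum_i\ip u{Z_i}^2+w^2\sqrt{\iota/n}$
\STATE $\widehat\theta\gets\bar\theta+\frac1n\sum_iZ_i$;\quad $\tau\gets2\sqrt{2\widehat v\iota/n}+4w\iota/n+40wKd/(\gamma^2sn)$
\STATE \textbf{Return} $\textsc{Solve}(\widehat\theta,\tau)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:robust}
Algorithm~\ref{alg:robust} does not use $Q$ and is robust for every $N\ge2$. On the $L_0$-fold replication, assign $Q^\ell$ to copy $\ell$. For all $N$ above a threshold depending on $B$, $K$, and the design, the algorithm is $2(1+R)\tau_N$-accurate at every $\theta\in\Theta$ with slack $\rho\ge2\tau_N$, where
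\[
\tau_N=C\sqrt{\frac{d+\log m}{K\,sN}} .
\]
\end{theorem}

This is the confidence radius of \citet{latham2026} with $N$ replaced by $KN$. The case $m=K-1$ is allowed, so no oracle has to be auxiliary. Combining the three theorems gives exact rates.

\begin{corollary}\label{cor:rates}
Fix a problem with $m+1$ oracles that satisfies Assumption~\ref{ass:active}, and add $K-m-1$ auxiliary oracles with arbitrary rewards. Let $N_{\rm mod}$ be the least $N$ for which some joint model on the $(m+1)L$-fold replication admits a model-based learner that is $\varepsilon$-accurate at every $\theta(t)$, $t\in[0,t_0]$. Define $N_{\rm rob}$ likewise for robust learners on the $L_0$-fold replication. Then
\[
N_{\rm mod}\asymp\frac1{\varepsilon^2\,2^K\log\big(1+\min\{L,\,2^{-K}/\varepsilon\}\big)}\quad(\varepsilon\le\varepsilon_0),
\qquad
N_{\rm rob}\asymp\frac1{\varepsilon^2K}\quad(\varepsilon\le\varepsilon_1(K)).
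\]
The implied constants and $\varepsilon_0>0$ depend on the fixed problem, but not on $K$, $L$, or $\varepsilon$. The threshold $\varepsilon_1(K)>0$ may also depend on $K$.
\end{corollary}

\section{Extensions}\label{sec:extension}
\subsection{Two Oracles}
In the main setting of \citet{latham2026}, the robust lower bound needs neither a logarithm nor an exceptional set.

\begin{proposition}\label{prop:two}
Let $K=2$, let Assumption~\ref{ass:active} hold, and suppose $(1+h)\|\theta_1^*\|\le B$. For every design and joint model, a robust learner that is $\varepsilon$-accurate at $\theta^*$ uses $N\ge c/h^2$ comparisons.
\end{proposition}

Thus their $N^{-1/2}$ rate cannot be improved at any such instance without giving up robustness. Two labels can certify approximate identities $p_1=p_2$ or $p_1+p_2=1$, but both identities survive a common rescaling of the rewards.

\subsection{Exceptional Instances}
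A third oracle permits identities that do fix the scale. Take $d=B=\eta=m=1$ and two equally likely prompts. Each has two responses, with features $0$ and $1$, and $\pi_0$ is uniform. Let $\mu=d_0\times\pi_0\times\pi_0$, $\theta_1^*=\theta_2^*=\theta_3^*=\log2$, and $J_{2,\min}=\frac34\log2$. The unconstrained optimum puts mass $2/3$ on response $1$, so Assumption~\ref{ass:active} holds.

When the two responses differ, let all three oracles agree at the first prompt. At the second prompt, let a uniformly random pair of oracles, and only that pair, prefer response $1$. Both rules are compatible with the marginals $\sigma(\log2)=2/3$.

\begin{proposition}\label{prop:three}
Under this joint model, some robust learner is $O(1/N)$-accurate at $\theta^*$.
\end{proposition}

Hence Theorem~\ref{thm:lower} cannot hold for every $t$, and Proposition~\ref{prop:two} does not extend to three oracles.

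\section{Conclusion and Future Work}
We determined how far joint estimation can improve the guarantees of offline constrained RLHF. Outside exceptional instances, the largest gain is linear in the number of oracles when feasibility must hold under arbitrary dependence, and exponential when a joint model is trusted. The model-based rate is sharp jointly in the accuracy, the number of oracles, and the design size. The robust rate is sharp for bounded designs as $\varepsilon\to0$. We leave open whether robust learners can also attain the logarithmic factor on large designs, and how much of either gain is available in real annotation data.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{proof}
At $\theta(t)$, constraint $2$ reads $\E_\pi r_2^*\ge b(t):=b/\kappa(t)$, and $b'(t)=|b|/\kappa(t)^2\ge4|b|/9$. Let $V(\beta)$ be the optimal value at $\theta^*$ when this threshold is $\beta$. The function $V$ is concave, and duality gives $V(\beta)\le V(b)-\lambda(\beta-b)$. Its slopes to the right of $b$ are therefore at most $-\lambda$, so
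\[
V(b(t+h))\le V(b(t))-\tfrac49\lambda|b|h<V(b(t))-\varepsilon .
\]
Every policy with gap at most $\varepsilon$ at $\theta(t)$ is thus infeasible at $\theta'$. The learner returns such a policy with probability at least $0.9$ under $P^N$ and at most $0.1$ under $P'^N$. Hence
$0.8\le{\rm TV}(P^N,P'^N)\le H(P^N,P'^N)\le\sqrt N\,H(P,P')$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}
\begin{proof}
Let $z=\ip{\theta_2^*}{\Delta_\xi}$ and $u(t)=\sigma(\kappa(t)z)$. If $z=0$, then $X=0$. Otherwise $u$ is monotone, with $\gamma|z|\le|u'|\le|z|/4\le B/2$. Put $\omega=u(t+h)-u(t)$. Generating both label vectors from the same $U$ gives
\begin{equation}\label{eq:tv}
H^2(q_t,q_{t+h})\le2|\omega|\le Bh,
\end{equation}
which proves $X\le B/h$.

\emph{The case $D=2^K$.} For $T<D$, the integral is at most $T\le2D\log(1+T/D)$, so assume $T\ge D$. For each pattern $y$, the function $f_y(t)=q_t(y)$ is monotone and $B$-Lipschitz, because only the threshold for $U_2$ moves. Define
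\[
\Phi(v)=\int_0^v\min\{B/x,\sqrt T\}\,dx\le2B\log(1+v\sqrt T/B).
\]
Let $f_-\le f_+$ be the values $f_y(t),f_y(t+h)$ in increasing order, and let $a_y=(\sqrt{f_+}-\sqrt{f_-})/h$. Since $a_y\le B/\sqrt{f_+}$,
\[
\min\{a_y^2,T\}\le a_y\min\{B/\sqrt{f_+},\sqrt T\}\le\frac{\Phi(\sqrt{f_+})-\Phi(\sqrt{f_-})}h .
\]
By monotonicity, the integral of the right side over $t$ telescopes and is at most $\Phi(\sqrt{\max_tf_y})$. Each maximum occurs at an endpoint of $[0,t_0]$, so $\sum_y\max_tf_y\le2$. Now $X=\sum_ya_y^2$, and Jensen's inequality gives
\[
\int\min\{X,T\}\,dt\le2BD\log\big(1+\sqrt{2T/D}\big)\le4BD\log(1+T/D).
\]

\emph{The case $D=K$.} The labels $y_k$ with $k\ne2$ are functions of $U$ that do not depend on $t$. Fix $\ell>0$. Call $u\in[0,1]$ \emph{good} if some function $g$ of $U_2$ satisfies
\[
|g|\le1,\qquad \E g^2\le\ell,\qquad \E g=0,\qquad \E gy_k=0\ \ (k\ne2),\qquad |\E g\ind\{U_2\le u\}|\ge\ell/4 ,
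\]
and \emph{bad} otherwise. We claim that the bad points have outer measure at most $4K\ell$.

Suppose $u_0<\dots<u_{2K}$ are bad, with consecutive gaps at least $\ell$. For $v\in\R^{2K}$, let
\[
g_v=\sum_{i=1}^{2K}v_i\ind\{u_{i-1}<U_2\le u_{i-1}+\ell\}.
\]
The $K$ conditions $\E g_v=0$ and $\E g_vy_k=0$ define a subspace of dimension at least $K$. Its orthogonal projector $\Pi$ has trace at least $K$, so $\Pi_{ii}\ge1/2$ for some $i$. Take $v=\Pi e_i$. Then $\|v\|\le1$, which gives $|g_v|\le1$ and $\E g_v^2\le\ell$. Moreover,
\[
\E g_v\ind\{U_2\le u_i\}-\E g_v\ind\{U_2\le u_{i-1}\}=v_i\ell\ge\ell/2 .
\]
So $u_{i-1}$ or $u_i$ is good, a contradiction. A maximal $\ell$-separated set of bad points therefore has at most $2K$ elements. The intervals of radius $\ell$ around them cover all bad points, which proves the claim.

Now suppose $u(t)$ is good, with witness $g$. If $|\omega|\le\ell/4$, reweight the law of $U$ by the density $1+\beta g$, where $\beta=\omega/\E[g\ind\{U_2\le u(t)\}]$. This is valid because $|\beta|\le4|\omega|/\ell\le1$. Keeping the thresholds of $\theta(t)$, we obtain a label law $q'$ with the marginals of $q_{t+h}$, and
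\[
H^2(q_t,q')\le\E\big(\sqrt{1+\beta g}-1\big)^2\le\beta^2\ell\le16\omega^2/\ell .
\]
If $|\omega|>\ell/4$, the same bound holds for $q'=q_{t+h}$ by \eqref{eq:tv}. In both cases $X(t)\le z^2/\ell$. Taking $\ell=z^2/x$ and using $|u'|\ge\gamma|z|$ gives
\[
|\{t:X(t)>x\}|\le\frac{4K\ell}{\gamma|z|}\le\frac{8BK}{\gamma x}\qquad(x>0).
\]
This measure is also at most $1$. Integrating over $x\in(0,T)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Take the appropriate pair $(X_\xi,D)$ and the constant $C$ from Lemma~\ref{lem:budget}. Since $\log(1+x)\le\sqrt x$, that lemma implies $|\{X_\xi>T\}|\le C\sqrt{D/T}$. Choose
\[
T=\min\{D(8CM/t_0)^2,\ B/h\}.
\]
Outside a set of measure $t_0/8$, all $M$ functions $X_\xi$ are at most $T$. By Markov's inequality, outside another set of measure $t_0/8$,
\[
\E_\mu\min\{X_\xi(t),T\}\le(8C/t_0)\,D\log(1+T/D).
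\]
Let $\mathcal T$ be the rest of $[0,t_0-h]$. Its measure is at least $t_0/2$.

Put $x=\min\{M,1/(Dh)\}$ and $A=\max\{B,(8C/t_0)^2\}$. Then $T/D\le A\max\{x,x^2\}$, and so $\log(1+T/D)\le2A\log(1+x)$. For $t\in\mathcal T$, use the alternative $\theta'=\theta(t+h)$. In the robust case, choose $Q'$ to realize the minimizing law $q'$ at every comparison. Then
\[
H^2(P,P')=h^2\,\E_\mu X_\xi(t)\le(16AC/t_0)\,h^2G_{D,M}(h),
\]
and Lemma~\ref{lem:test} gives the result.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:plug} and~\ref{lem:fit}}
\begin{proof}
In Lemma~\ref{lem:plug}, every relevant expected reward is estimated to within $\tau$, which proves feasibility. With $\beta=2\tau/\rho$, the policy $\pi'=(1-\beta)\pi^*+\beta\tilde\pi$ has true margin at least $2\tau$. It therefore satisfies the tightened estimated constraints. By optimality of $\widehat\pi$ and concavity of $J$,
\[
J(\widehat\pi)\ge J(\pi')-2\tau\ge J(\pi^*)-2R\tau-2\tau .
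\]
In Lemma~\ref{lem:fit}, let $v$ be the argument of $\textsc{Fit}$ and let $e=\widehat\theta_k-\theta_k$. First-order optimality gives
\[
\gamma\|e\|_\Sigma^2\le\ip{\Psi(\widehat\theta_k)-\Psi(\theta_k)}e\le\ip{v-\Psi(\theta_k)}e .
\]
Hence $\gamma^2s\|e\|^2\le\|v-\Psi(\theta_k)\|^2_{\Sigma^{-1}}$. Since $\E v=\Psi(\theta_k)$, the right side has expectation at most $V\,\E\|\Delta\|_{\Sigma^{-1}}^2/n=dV/n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:control}}
\begin{proof}
Index the copies by $(k,\ell)$, with $k\le m+1$ and $0\le\ell<L$. Condition on the original comparison, so that the copy index is uniform. Write $\bar p_j=\sigma(\ip{\bar\theta_j}\Delta)$. Then $|p_j-\bar p_j|\le\zeta$ for $j\le m+1$.

\emph{The statistic.} Suppose that for $\ell$ in a known set $\mathcal L$ there are known numbers $g_\ell\in[0,1]$ with the following property. On copy $(k,\ell)$, the labels determine $\ind_E\,(y_k-\ind\{U_k\le g_\ell\})$, where $E$ is an event independent of $U_k$ with known probability $\beta\ge\alpha$. Let
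\[
\delta_\ell=|g_\ell-\bar p_k|+\zeta,\qquad W=\frac1L\sum_{\ell\in\mathcal L}\frac1{\delta_\ell}.
\]
On these copies set
\[
Z^{(k)}=\frac{m+1}{W\delta_\ell}\Big[g_\ell-\bar p_k+\frac{\ind_E}\beta\big(y_k-\ind\{U_k\le g_\ell\}\big)\Big],
\]
and set $Z^{(k)}=0$ on all others. The bracket has mean $p_k-\bar p_k$. Its second moment is at most $2(g_\ell-\bar p_k)^2+2|p_k-g_\ell|/\beta\le4\delta_\ell/\alpha$. Averaging over copies, $Z^{(k)}$ has mean $p_k-\bar p_k$ and second moment at most $4(m+1)/(\alpha W)$. It remains to arrange $W\ge cG_{2^K,L}(\zeta)$. Put $f=\lceil1/\alpha\rceil$.

\emph{The case $K\ge f+2$.} Let $D_0=2^{K-f-2}$ and $\Gamma_\ell=\{(i+\ell/L)/D_0:0\le i<D_0\}$. To \emph{force} an oracle to $1$ or to $0$ means to draw its coordinate of $U$ uniformly from $[0,\alpha]$ or $(1-\alpha,1]$, respectively. A forced label takes that value for every $\theta\in\Theta$.

On copy $(k,\ell)$, split the other oracles into $f$ flags and $K-f-1$ carriers. Draw $U_k$ uniformly and, independently, an event $E$ of probability $\alpha$. On $E$, force all flags to $1$, and force the carriers to the binary digits of $|\{g\in\Gamma_\ell:g<U_k\}|$. This number is at most $D_0$, so there are enough carriers. Off $E$, force one uniformly chosen flag to $0$.

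Each oracle is forced to each value with probability at most $\alpha$. The forced part of its marginal is therefore dominated by Lebesgue measure. When it is not forced, draw its coordinate from the normalized remainder. This defines a copula. The event $E$ occurs exactly when all flags equal $1$, and the carriers then reveal $\ind\{U_k\le g\}$ for every $g\in\Gamma_\ell$.

Use every $\ell$, and let $g_\ell$ be a point of $\Gamma_\ell$ nearest to $\bar p_k$. The sets $\Gamma_\ell$ interlace to form a grid of mesh $1/(LD_0)$. For $i\le L$, some $i$ consecutive grid points lie within $i/(LD_0)$ of $\bar p_k$, and they belong to distinct $\Gamma_\ell$. Hence
\[
W\ge\sum_{i=1}^L\frac{D_0}{i+LD_0\zeta}\ge D_0\log\Big(1+\frac L{1+LD_0\zeta}\Big)\ge\tfrac12G_{D_0,L}(\zeta)\ge2^{-f-3}G_{2^K,L}(\zeta).
\]

\emph{The case $K<f+2$.} Here $G_{2^K,L}(\zeta)\le C\log(1+\min\{L,1/\zeta\})$. Fix a partner $j\le m+1$ with $j\ne k$, and let $g_\ell=\ell/L$. On copy $(k,\ell)$, draw $U_k$ uniformly, set $U_j=(U_k-g_\ell)\bmod1$, and draw the other coordinates independently. If $\zeta>\alpha/8$ or $L<8/\alpha$, the gain is bounded and the statistic $y_k-\bar p_k$ already satisfies the lemma. Otherwise let $E$ be the sure event and choose $\mathcal L$ as follows.

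If $\bar p_k+\bar p_j\le1$, use the $\ell$ with $\zeta\le\bar p_k-g_\ell\le\alpha/2$. For these, $g_\ell\le p_k\le g_\ell+p_j\le1$. So, almost surely,
\[
y_k-\ind\{U_k\le g_\ell\}=y_ky_j .
\]
If $\bar p_k+\bar p_j>1$, use the $\ell$ with $\zeta\le g_\ell-\bar p_k\le\alpha/2$. For these, $0\le g_\ell+p_j-1\le p_k\le g_\ell$. So, almost surely,
\[
y_k-\ind\{U_k\le g_\ell\}=-(1-y_k)(1-y_j).
\]
In either case $|\mathcal L|\ge\lfloor3\alpha L/8\rfloor\ge\alpha L/4$, and the $i$-th smallest $\delta_\ell$ is at most $2\zeta+i/L$. Therefore
\[
W\ge\log\Big(1+\frac{\alpha L/4}{1+2\zeta L}\Big)\ge\frac\alpha{12}\log\big(1+\min\{L,1/\zeta\}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:model}}
\begin{proof}
Write $G=G_{2^K,L}$ and $\zeta_j=2^j\tau$. The stages use at most $N$ samples. Since $\tau G(\tau)\le1$, $s\le4$, and $2^j\le2B/\tau$, a large enough $C$ ensures $n_j\ge2^{-j/2}N/6$.

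At the first stage, the errors are at most $B\le\zeta_j$. Suppose they are at most $\zeta_j$ at the start of stage $j$. By Lemmas~\ref{lem:fit} and~\ref{lem:control} and Markov's inequality, the conditional probability that one of the $m+1$ new errors exceeds $\zeta_j/2$ is at most
\[
\frac{C'm^2d}{s\,n_j\zeta_j^2G(\zeta_j)}\le2^{-j/2}\,\frac{6C'm^2d}{sN\tau^2G(\tau)} .
\]
Here $C'$ depends only on $B$, and we used $\zeta_jG(\zeta_j)\ge\tau G(\tau)$. For $C$ large, these probabilities sum to at most $0.1$. On the complementary event the final errors are at most $\tau$, and Lemma~\ref{lem:plug} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:latin}}
\begin{proof}
We choose $L=L_0$ large and then $c_0\le1/L$ small, both depending only on $B$. Let $\nu=\lfloor c_0K\rfloor$. If $\nu<2/\alpha$, then $K$ is bounded, and independent labels suffice because $\Omega+I/K\preceq I$. Assume $\nu\ge2/\alpha$, and put $q=\lfloor\alpha\nu\rfloor\ge\alpha\nu/2$.

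\emph{Construction.} Take independent uniform permutations $\varpi_k^\ell$ of $\{1,\dots,\nu\}$. Given these, define $Q^\ell$ by drawing a uniform type $j\le\nu$ and independent uniform $V_k\in[0,1]$, and setting $U_k=(\varpi_k^\ell(j)-V_k)/\nu$.

Let $a_k^\ell(u)\in\R^\nu$ have entries $\Prob(U_k\le u\mid j)-u$. It lies in the subspace $E_0$ of vectors with coordinate sum zero. Let $A_\ell=A_\ell(p)$ be the $\nu\times K$ matrix with columns $a_k^\ell(p_k)$. Given the type, the labels are independent, and each label is random for at most one type. Hence $\Omega^\ell(p)\preceq A_\ell^\top A_\ell/\nu+I/(4\nu)$. With $\Pi_\ell$ the projector onto $\ker A_\ell$, it follows that
\begin{equation}\label{eq:kernel}
(\Omega^\ell(p)+I/K)^{-1}\succeq\nu\,(A_\ell^\top A_\ell+2I)^{-1}\succeq(\nu/2)\,\Pi_\ell .
\end{equation}
From now on, probabilities refer to the permutations, and $u$ ranges over $[\alpha,1-\alpha]$.

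\emph{Step 1: a uniform upper bound.} For $g=(g_1,\dots,g_L)\in E_0^L$, let
\[
X_k(g)=\sup_u\Big|\sum_\ell\ip{g_\ell}{a_k^\ell(u)}\Big|.
\]
The sum interpolates linearly between its values $S_i=\sum_\ell\sum_{j:\varpi_k^\ell(j)\le i}g_{\ell j}$ at $u=i/\nu$. Thus $X_k(g)\le\max_{i\le\nu-q}|S_i|$. As in \citet{serfling1974}, the sequence $qS_i/(\nu-i)$ for $i\le\nu-q$ is a martingale. It ends at $S_{\nu-q}$, and its $i$-th term has modulus at least $\alpha|S_i|/2$.

The indicators $\ind\{\varpi_k^\ell(j)\le\nu-q\}$ are negatively associated \citep{joagdev1983}. Hoeffding's moment bound therefore applies to their centered sums with coefficients of one sign. Splitting $g$ by sign and using Cauchy--Schwarz gives $\E e^{tS_{\nu-q}}\le e^{t^2\|g\|^2/4}$ for all real $t$. Doob's inequality yields
\[
\Prob(X_k(g)>x\|g\|)\le2e^{-\alpha^2x^2/4}.
\]
So there is $C_1$, depending only on $\alpha$, with $\E\exp(X_k(g)^2/C_1^2)\le2$ for unit $g$. In particular, $\E X_k(g)^2\le C_1^2\|g\|^2$ for all $g$.

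By independence over $k$, a unit $g$ has $\sum_kX_k(g)^2>5C_1^2K$ with probability at most $2^Ke^{-5K}$. The map $g\mapsto(\sum_kX_k(g)^2)^{1/2}$ is a seminorm, and the unit sphere has a $1/2$-net of size at most $5^{L\nu}\le5^K$. With $C_2=5C_1$ and probability at least $3/4$, we obtain
\begin{equation}\label{eq:upper}
\Big\|\sum_\ell A_\ell(p)^\top g_\ell\Big\|\le C_2\sqrt K\,\|g\|\qquad\text{for all }p\text{ and all }g\in E_0^L .
\end{equation}

\emph{Step 2: a uniform lower bound.} Fix unit vectors $g_1,\dots,g_L\in E_0$. We first show that
\begin{equation}\label{eq:khintchine}
\E|\ip{g_\ell}{a_k^\ell(u)}|\ge\alpha/4\qquad\text{for each }u.
\end{equation}
For $i\le q$, pair the type of rank $i$ with the type of rank $\nu+1-i$. The first always has label $1$, and the second always has label $0$. Let $b_i$ be the difference of their entries in $g_\ell$. Then $\sum b_i^2\le2$ and $\E\sum b_i^2=2q/(\nu-1)\ge\alpha$.

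Swapping each pair independently with probability $1/2$ preserves the law of the permutation. Given the unordered pairs and the other ranks, the inner product is thus a constant plus $\frac12\sum\epsilon_i|b_i|$, with independent random signs $\epsilon_i$. Adding a constant to a symmetric variable cannot decrease its mean modulus. Khintchine's inequality now gives
\[
\E|\ip{g_\ell}{a_k^\ell(u)}|\ge\frac1{2\sqrt2}\,\E\Big(\sum b_i^2\Big)^{1/2}\ge\frac14\,\E\sum b_i^2,
\]
which proves \eqref{eq:khintchine}.

Let $Y_k=\inf_u\frac1L\sum_\ell|\ip{g_\ell}{a_k^\ell(u)}|$. We apply symmetrization over $\ell$ and the contraction principle $\E_\epsilon\sup_u\sum_\ell\epsilon_\ell|x_\ell(u)|\le\E_\epsilon\sup_u\sum_\ell\epsilon_\ell x_\ell(u)$ \citep{ledoux1991}. For $L$ large, they give
\[
\E Y_k\ge\frac\alpha4-\frac2L\,\E X_k(\epsilon_1g_1,\dots,\epsilon_Lg_L)\ge\frac\alpha4-\frac{2C_1}{\sqrt L}\ge\frac\alpha5 .
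\]
The $Y_k$ are independent and nonnegative, with $\E Y_k^2\le C_1^2$. A Chernoff bound using $e^{-x}\le1-x+x^2/2$ shows that $\sum_kY_k\ge\alpha K/6$, except with probability $e^{-cK}$.

Take a net of mesh $\alpha/(24C_2)$ on each of the $L$ unit spheres. There are at most $e^{CL\nu}$ tuples, so for $c_0$ small the bound holds for all of them with probability at least $3/4$. Fix permutations for which this event and \eqref{eq:upper} both hold. By \eqref{eq:upper}, replacing $g_\ell$ with its net point changes $\|A_\ell^\top g_\ell\|_1$ by at most $\alpha K/24$. Hence, for all $p$ and all unit $g_\ell\in E_0$,
\begin{equation}\label{eq:lower}
\frac1L\sum_\ell\|A_\ell(p)^\top g_\ell\|\ge\frac1{\sqrt K}\Big(\frac{\alpha K}6-\frac{\alpha K}{24}\Big)=\frac{\alpha\sqrt K}8 .
\end{equation}

\emph{Step 3: the kernels control every direction.} Fix $p$, and let $s_\ell$ be the minimum of $\|A_\ell^\top g\|$ over unit $g\in E_0$. By \eqref{eq:upper} and \eqref{eq:lower}, each $s_\ell$ is at most $C_2\sqrt K$, and their mean is at least $\alpha\sqrt K/8$. So the number $L'$ of indices with $s_\ell\ge\alpha\sqrt K/16$ is at least $\alpha L/(16C_2)$.

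Let $v\in\R^K$ be a unit vector. For each such index, write $v=\Pi_\ell v+A_\ell^\top g_\ell$, with $g_\ell\in E_0$ and $\|g_\ell\|\le16/(\alpha\sqrt K)$. Averaging these $L'$ identities and applying \eqref{eq:upper} gives
\[
1\le\max_\ell\|\Pi_\ell v\|+\frac{16C_2}{\alpha\sqrt{L'}} .
\]
For $L$ large, the last term is at most $1/2$. By \eqref{eq:kernel}, the quadratic form in the lemma is then at least $\nu/(8L)\ge c_0K/(16L)$ at $v$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}
\begin{proof}
First allow any joint model. By Lemma~\ref{lem:fit}, $\|\bar\theta-\theta\|^2\le40Kd/(\gamma^2sn)$ with probability at least $39/40$. Condition on batch one. We have $I/K\preceq\Lambda_\xi\preceq KI$, $\|P_\xi\|\le1/2$, and $\E_\mu P_\xi^\top P_\xi\succeq\gamma^2sI$. Hence $\|W_\xi\|\le K^2/(\gamma^2s)$ and $\|Z_i\|\le w$. Since $\E_\mu W_\xi P_\xi=I$, a second-order expansion of $\sigma$ gives
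\[
\|\E Z_i-(\theta-\bar\theta)\|\le w\|\theta-\bar\theta\|^2 .
\]
By the Hoeffding and Bernstein inequalities, with probability at least $1-4|\mathcal N|e^{-\iota}=39/40$, every $u\in\mathcal N$ satisfies $\E\ip u{Z_1}^2\le\widehat v$ and
\[
\Big|\frac1n\sum_i\ip u{Z_i-\E Z_i}\Big|\le\sqrt{2\widehat v\iota/n}+2w\iota/n .
\]
Passing from the nets to the spheres costs a factor of two. So, with probability at least $0.95$, $\|\widehat\theta_k-\theta_k\|\le\tau$ for all $k\le m+1$. Lemma~\ref{lem:plug} proves robustness.

Now take the joint model of Lemma~\ref{lem:latin}, with true label covariances $\Omega_\xi$. The design is finite, so $\bar\theta\to\theta$ and $\widehat\Omega_\xi\to\Omega_\xi$ in probability, uniformly in $\theta$. The matrices in the algorithm are continuous functions of these estimates on a compact set. Marking their limits with a star, the empirical second-moment matrix of the $Z_i$ converges, uniformly in probability, to
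\[
F_*^{-1}\,\E_\mu[P_*^\top\Lambda_*\Omega\Lambda_*P_*]\,F_*^{-1}\preceq F_*^{-1}.
\]
The Jacobian is the same on all copies of a comparison. Lemma~\ref{lem:latin} therefore gives $F_*\succeq cK\,\E_\mu P_*^\top P_*\succeq cK\gamma^2sI$. Thus $\widehat v\le C/(Ks)$ with probability tending to one. Also $\iota\le C(d+\log m)$, and the last two terms of $\tau$ are $O(1/N)$. For large $N$, it follows that $\tau\le\tau_N$ with probability at least $0.95$. Lemma~\ref{lem:plug} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
\begin{proof}
A policy with positive slack at $\theta(t_0)$ has slack bounded below along the whole segment, and $R$ is bounded there. Apply Theorems~\ref{thm:model} and~\ref{thm:robust} with a radius proportional to $\varepsilon$. For the lower bounds, apply Theorem~\ref{thm:lower}, where $h\asymp\varepsilon$ and either $M\asymp L$ or $M\asymp1$. Multiplying $h$ or $M$ by a constant changes $G_{D,M}(h)$ by at most a constant factor.
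\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
\begin{proof}
Use the alternative $\theta'=\kappa(h)(\theta_1^*,\theta_2^*)$. Fix a comparison, with logits $z_1,z_2$ and label law $(q_{ij})$ at $\theta^*$. Flipping a label negates its logit, which commutes with the rescaling. So does exchanging the two labels. We may therefore assume $\operatorname{Cov}(y_1,y_2)\ge0$ and $z_1\ge z_2$. Then
\[
q_{11}\ge\alpha^2,\qquad q_{00}\ge\alpha^2,\qquad q_{10}\ge p_1-p_2\ge\gamma(z_1-z_2).
\]
The function $\omega(z)=\sigma(\kappa(h)z)-\sigma(z)$ vanishes at zero and is $Bh$-Lipschitz on $[-2B,2B]$. Define
\[
q'_{11}=q_{11}+\omega(z_2),\quad q'_{10}=q_{10}+\omega(z_1)-\omega(z_2),\quad q'_{01}=q_{01},\quad q'_{00}=q_{00}-\omega(z_1).
\]
These numbers sum to one, have the marginals of $\theta'$, and satisfy $|q'_{ij}-q_{ij}|\le Ch\,q_{ij}$. If $Ch\le1$, they form a law with $H^2(q,q')\le C^2h^2$. If $Ch>1$, any law with those marginals has $H^2\le2\le2C^2h^2$. Apply Lemma~\ref{lem:test} with $t=0$.
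\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\begin{proof}
If every sample obeys the two labeling rules, the learner runs $\textsc{Solve}$ with $\widehat\theta_k=\log2$ and $\tau=16/(\gamma N)$. Otherwise it abstains. At $\theta^*$ under the given model, the check always passes, and Lemma~\ref{lem:plug} gives gap $O(1/N)$ for large $N$.

For robustness, take any $(\theta,Q')$, and let $\beta$ be the probability that one sample breaks a rule. If $\beta>3/N$, the check passes with probability at most $e^{-3}<0.1$. Suppose $\beta\le3/N$. Each prompt appears with distinct responses with probability $1/4$, so its rule fails with conditional probability at most $12/N$. With $p_k=\sigma(\theta_k)$, the two rules give
\[
|p_j-p_k|\le12/N,\qquad |p_1+p_2+p_3-2|\le24/N .
\]
Hence $|p_k-2/3|\le16/N$ and $|\theta_k-\log2|\le\tau$. By Lemma~\ref{lem:plug}, any returned policy is feasible.
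\end{proof}

\end{document}
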